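\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\QQ}{\mathbf{Q}}

\begin{document}
\title[Normal zones for plug-in estimators]{Zones of normal convergence for plug-in estimators of diversity indices on countable alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For Tsallis entropy, R\'enyi entropy and the Hill number of order $\alpha>3/2$, Yu and Miao proved that the standardized plug-in estimator has Gaussian tails, on the logarithmic scale, throughout the range $x=o(\sqrt n)$. We determine how far this can be strengthened to convergence of the ratio to the Gaussian tail. No fixed nonuniform distribution allows the whole range. If $\sum_i p_i^{\alpha-1}<\infty$, which is automatic for $\alpha\ge2$, the ratio tends to one exactly in a zone $o(n^{1/2-1/k})$, where $k\ge3$ is an integer, and we construct distributions attaining every $k$. In fact, any finitely many Cram\'er coefficients can be prescribed. Every such zone also occurs for the generalized Simpson indices.
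\end{abstract}
\maketitle

\section{Introduction}

A diversity index summarizes how a population is spread over its types, such as species, cell lines or words. The list of types is seldom known in advance, so it is natural to model it by a countable alphabet. Several standard indices are functions of a power sum $\sum_i p_i^\alpha$, among them Simpson's index \cite{S}, the Tsallis and R\'enyi entropies, and the Hill number \cite{H}. They are usually estimated by substituting the observed frequencies, and significance levels are then read from the normal distribution. One would like to know how far into the tail this is accurate.

Grabchak and Zhang \cite{GZ} proved asymptotic normality of plug-in estimators on countable alphabets, and Yu and Miao \cite{YM2} obtained Berry--Esseen bounds. In \cite{YM}, Yu and Miao established a moderate deviation principle. For Tsallis entropy, R\'enyi entropy and the Hill number of order $\alpha>3/2$, and a fixed nonuniform distribution, it states that the standardized error $W_n$ satisfies
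\begin{equation}\label{mdp}
\lim_{n\to\infty}\frac1{b_n^2}\log\pp(|W_n|>rb_n)=-\frac{r^2}2,\qquad r>0,
\end{equation}
whenever $b_n\to\infty$ and $b_n=o(\sqrt n)$. This identifies the tail up to a factor $e^{o(b_n^2)}$.

For sums of independent variables that factor is well understood. Cram\'er \cite{C} expressed it through a power series, and Linnik \cite{L} studied the zones in which it tends to one. Such a zone extends beyond $n^{1/6}$ only if initial coefficients of the series vanish. Aleshkyavichene \cite{A} studied large deviations of this type for $U$-statistics and von Mises functionals, and Mirakhmedov \cite{M} for sums of functions of multinomial counts whose cell probabilities tend to zero. An expansion does not tell us which series can occur, however. For a sum, one is free to choose Gaussian or nearly Gaussian summands. For a diversity index, the influence of a letter is fixed by its probability, and the curvature of the index contributes to the coefficients.

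In this paper we find the zones that can occur for the three indices above. We prove a lower bound showing that the logarithm in \eqref{mdp} cannot be removed in the whole range, whatever the nonuniform distribution. We also construct, for every $k\ge3$, a distribution for which it can be removed exactly in the zone $o(n^{1/2-1/k})$. Thus the exponent $1/2$ can be approached but not attained. Both results come from a parametrization of the rate function by the Lambert function. Its branch points give the lower bound, and its Taylor series turns the construction into a moment problem. Matching power sums is a familiar device in lower bounds for entropy estimation, as in Acharya et al.\ \cite{AOST}. Here they are matched to the values demanded by a prescribed rate function.

Section 2 contains the results, including versions for distributions that change with $n$ and for other indices. Section 3 works out examples, and Section 4 gives the proofs.

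\section{Main results}

Throughout, $\alpha>3/2$ is fixed, $\beta=\alpha-1$ and $\nu=1/\beta$. Let $\PP=\{p_i,i\ge1\}$ be a distribution on a countable alphabet, where some $p_i$ may be zero. Let $\hat p_i$ be the sample proportions of $n$ independent observations. Put
$$
h=\sum_i p_i^\alpha,\qquad \hat h_n=\sum_i\hat p_i^\alpha,\qquad
\sigma^2=\alpha^2\Big(\sum_i p_i^{2\alpha-1}-h^2\Big),\qquad \tau=\frac\sigma h .
$$
We call $\PP$ nonuniform if its positive probabilities are not all equal, which is equivalent to $\sigma>0$. Fix $\rho\in\{1,0,-\nu\}$, let $\phi(t)=(t^\rho-1)/\rho$, with $\phi(t)=\log t$ for $\rho=0$, and define
$$
W_n=\frac{\sqrt n}{\tau}\,\phi\Big(\frac{\hat h_n}{h}\Big).
$$
Up to sign, $W_n$ is the standardized plug-in error of Tsallis entropy ($\rho=1$), R\'enyi entropy ($\rho=0$) or the Hill number ($\rho=-\nu$), as in \cite[Examples 3.4--3.6]{YM}. Simpson's index is the case $\alpha=2$, $\rho=1$.

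\begin{defn}
Let $\Phi$ be the standard normal distribution function and
$$
\Delta_n(x)=\log\frac{\pp(|W_n|>x)}{2(1-\Phi(x))}.
$$
A sequence $b_n\to\infty$ is a \emph{normal zone} if $\sup_{0\le x\le b_n}|\Delta_n(x)|\to0$.
\end{defn}

We begin with an expansion of the classical type, which we need uniformly in $\PP$. Put
$$
D_n=D_n(\PP)=\log n+\sum_i p_i\,(p_i\vee n^{-1})^{\alpha-2}.
$$
Then $D_n\le\log n+n^{(2-\alpha)\vee0}=o(\sqrt n)$. Moreover, $D_n=O(\log n)$ if $\sum_i p_i^{\alpha-1}<\infty$.

\begin{thm}\label{thm1}
For each $s>0$ there are $\varepsilon,C,n_0>0$, depending only on $\alpha$ and $s$, with the following property. For every $\PP$ with $\sigma\ge s$ there is a power series $\psi(y)=\sum_{j\ge3}c_jy^j$, convergent for $|y|\le\varepsilon$, such that
\begin{equation}\label{cramer}
\left|\log\frac{\pp(\pm W_n>x)}{1-\Phi(x)}+n\psi\Big(\pm\frac x{\sqrt n}\Big)\right|\le C\,\frac{(1+x)D_n}{\sqrt n}
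\end{equation}
for $n\ge n_0$ and $0\le x\le\varepsilon\sqrt n$.
\end{thm}

Taking $x=y\sqrt n$ shows that $J(y)=y^2/2+\psi(y)$ is the large deviation rate of $W_n/\sqrt n$ near zero. In particular the $c_j$ are uniquely determined. We call them the \emph{Cram\'er coefficients} of $\PP$, and put
$$
k(\PP)=\inf\{j\ge3:c_j\ne0\}.
$$
Our lower bound shows that this number is always finite.

\begin{thm}\label{thm2}
For each $s>0$ there are $N,\delta,n_1>0$, depending only on $\alpha$ and $s$, such that every $\PP$ with $\sigma\ge s$ satisfies $k(\PP)\le N$ and
$$
\sup_{0\le x\le n^{1/2-\delta}}|\Delta_n(x)|\ge\sqrt n\qquad\text{for all } n\ge n_1 .
$$
\end{thm}

\begin{cor}\label{cor1}
Let $\PP$ be nonuniform.
\begin{enumerate}
\item If $b_n=\sqrt n$, then for every sufficiently small $r>0$ the limit in \eqref{mdp} exists and differs from $-r^2/2$.
\item If $\sum_i p_i^{\alpha-1}<\infty$, then $b_n\to\infty$ is a normal zone if and only if $b_n=o(n^{1/2-1/k(\PP)})$.
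\end{enumerate}
\end{cor}

Next we show that, although the coefficients cannot all vanish, finitely many of them obey no constraint at all.

\begin{thm}\label{thm3}
Let $N\ge3$ and $c_3^*,\dots,c_N^*\in\rr$. There is a nonuniform distribution with finite support such that $c_j=c_j^*$ for $3\le j\le N$. There is also such a distribution whose probabilities, apart from finitely many, are proportional to any given positive summable sequence.
\end{thm}

Choosing $c_3^*=\dots=c_{k-1}^*=0$ and $c_k^*=1$ gives the following.

\begin{cor}\label{cor2}
For every integer $k\ge3$ there is a distribution with finite support whose normal zones are exactly the sequences $b_n\to\infty$ with $b_n=o(n^{1/2-1/k})$.
\end{cor}

\begin{rem}
Both Theorem \ref{thm2} and Theorem \ref{thm3} contrast with the case of a sample mean. There, Gaussian summands make all the coefficients vanish. On the other hand, $c_3=0$ forces $c_4\le1/12$, because the standardized fourth cumulant is at least $-2$. The constants $N$ and $\delta$ in Theorem \ref{thm2} come from a compactness argument, and we do not estimate them.
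\end{rem}

Now let the distribution $\PP_n$ change with $n$, and write $\sigma_n$ for its value of $\sigma$. For power sums with $\alpha\ge2$, \cite[Theorem 2.1]{YM} gives \eqref{mdp} in the range $b_n=o(\sqrt n\sigma_n)$. If $\liminf\sigma_n>0$, Theorem \ref{thm2} shows that no choice of $\PP_n$ makes all these sequences normal zones. An arbitrarily small polynomial decay of $\sigma_n$ changes the answer.

\begin{thm}\label{thm4}
Let $\alpha\ge2$ and $0<\gamma<1/2$. There are distributions $\PP_n$ with $\sigma_n\asymp n^{-\gamma}$ for which every $b_n\to\infty$ with $b_n=o(\sqrt n\sigma_n)$ is a normal zone.
\end{thm}

Finally, consider an index $\theta=\sum_i g(p_i)$, with $\hat\theta_n=\sum_i g(\hat p_i)$ and
$\sigma_g^2=\sum_i p_ig'(p_i)^2-(\sum_i p_ig'(p_i))^2$.

\begin{thm}\label{thm5}
Let $g:[0,1]\to\rr$ be bounded, and suppose that $g(x)=a_0x+x^\alpha G(x)$ near $0$, where $G$ is analytic at $0$ and $G(0)\ne0$. For every $k\ge3$ there is a distribution with finite support and $\sigma_g>0$ such that the normal zones of $\sqrt n(\hat\theta_n-\theta)/\sigma_g$ are exactly the sequences $b_n\to\infty$ with $b_n=o(n^{1/2-1/k})$.
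\end{thm}

\begin{rem}
Theorem \ref{thm5} covers $g(x)=x^\alpha(1-x)^\gamma$ with $\gamma\ge0$. Applied with $\alpha=2$, it also covers $x(1-x)^\gamma$ with $\gamma>0$. It therefore includes the generalized Simpson indices.

Corollary \ref{cor1}(1), on the other hand, does not extend to every smooth $g$. Take $\PP=(3/4,1/4)$. Let $g$ vanish on $[0,1/2]$, and near $3/4$ let $g(x)$ be the signed square root of twice the relative entropy of $(x,1-x)$ with respect to $\PP$. Then $\sigma_g=1$ and the rate is exactly $y^2/2$ near zero.
\end{rem}

\section{Some examples}

Let $Z$ take the value $p_i^\beta/h$ with probability $p_i$, so that $\ee Z=1$. The formulas below follow by applying Lemma \ref{lem2} to $Z$.

\begin{exa}
The case $j=3$ of Lemma \ref{lem2} gives
$$
\Lambda'''(0)=\alpha^3\,\ee\big[(Z-1)^2((1+3\beta)Z-1)\big].
$$
Substituting $t=1+\tau y+(1-\rho)\tau^2y^2/2+O(y^3)$ into the Legendre transform of $\Lambda$, we get
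\begin{equation}\label{c3}
c_3=\frac{(1-\rho)\tau}2-\frac{\alpha^3}{6\tau^3}\,\ee\big[(Z-1)^2((1+3\beta)Z-1)\big].
\end{equation}
Hence, for given $\PP$ and $\alpha$, at most one of the three indices has $k(\PP)>3$. For Tsallis entropy, $c_3<0$ whenever $Z$ has zero skewness. So Corollary \ref{cor2} cannot be obtained by making the linear part of the estimator nearly Gaussian.
\end{exa}

\begin{exa}
For Simpson's index, \eqref{c3} shows that $c_3=0$ if and only if
\begin{equation}\label{simp}
4\,\ee Z^3-9\,\ee Z^2+5=0 .
\end{equation}
For $p_i=i^{-2}/\zeta(2)$, the distribution of \cite[Example 3.3]{YM}, we have $\ee Z^2=10/7$ and $\ee Z^3=15/7$. The left side of \eqref{simp} equals $5/7$, so the normal zones are exactly those with $b_n=o(n^{1/6})$.
\end{exa}

\begin{exa}
Consider Simpson's index for $p_i=(1-\omega)\omega^{i-1}$, and put $u=\omega+1/\omega$. Then
$$
\ee Z^2=\frac{u+2}{u+1},\qquad \ee Z^3=\frac{u+2}u,\qquad \ee Z^4=\frac{(u+2)^2}{u^2+u-1}.
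$$
Equation \eqref{simp} holds only for $u=8$, that is, $\omega=4-\sqrt{15}$. In that case $\tau^2=4/9$. If $c_4$ vanished too, Lemma \ref{lem2} would give
$$
\ee Z^4=1+\frac9{10}\tau^2+\frac{27}{400}\tau^4=\frac{106}{75},
$$
whereas $\ee Z^4=100/71$. Thus the zone is exactly $o(n^{1/4})$ for this value of $\omega$, and exactly $o(n^{1/6})$ for every other $\omega\in(0,1)$.
\end{exa}

\section{Proofs of main results}

We first construct the rate function and prove four lemmas. Let $T(w)=-W_0(-w)$, where $W_0$ is the principal branch of the Lambert function. We use the following standard facts, for which see \cite{Cor}. The function $T$ is holomorphic on $\mathbb C\setminus[1/e,\infty)$, it is increasing on $(-\infty,1/e)$, and
\begin{equation}\label{tree}
T(w)e^{-T(w)}=w,\qquad e^{\nu T(w)}=\sum_{j\ge0}\frac{\nu(\nu+j)^{j-1}}{j!}w^j\quad(|w|<1/e).
\end{equation}
From the upper half-plane, $T$ extends continuously to the real axis, and holomorphically across every real point except $1/e$. Near $1/e$ it is a holomorphic function of $\zeta=\sqrt{1-ew}$, with $T=1-\sqrt2\,\zeta+O(\zeta^2)$. Finally, $\operatorname{Re}T(w)\to-\infty$ as $|w|\to\infty$.

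Let $Y\ge0$ be a bounded nonconstant random variable. Put $m_j=\ee Y^j$, $h=m_1$, $\sigma^2=\alpha^2\operatorname{Var}Y$ and $\tau=\sigma/h$. The variable \emph{associated with} $\PP$ takes the value $p_i^\beta$ with probability $p_i$. For this variable $m_j=\sum_i p_i^{1+j\beta}$, and the notation agrees with Section 2. For complex $z$ near $0$, and for all real $z\le0$, define
\begin{gather*}
A=\ee e^{\nu T(zY)},\qquad B=\ee\big[T(zY)e^{\nu T(zY)}\big],\qquad f=\frac{e^{\nu T(zY)}}A,\\
\lambda=\frac{zA^\beta}{\alpha\beta},\qquad t=\ee[Yf^\alpha],\qquad I=\ee[f\log f],\qquad y=\frac{\phi(t/h)}\tau .
\end{gather*}

\begin{lem}\label{lem1}
We have
\begin{equation}\label{id}
\begin{gathered}
\log f=\alpha\lambda Yf^\beta-\log A,\qquad I=\alpha\lambda t-\log A,\\
B/A=\alpha\beta\lambda t,\qquad dI=\lambda\,dt .
\end{gathered}
\end{equation}
Near $z=0$, $I$ is an analytic function $J(y)=y^2/2+\sum_{j\ge3}c_jy^j$ of $y$, and each $c_j$ is a continuous function of finitely many moments of $Y$. At a given $y$, multiplying $Y$ by a positive constant leaves $f$ and $J$ unchanged and divides $\lambda$ by that constant.

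If $Y\le1$ and $\sigma\ge s$, then $J$ is holomorphic and bounded on a disc about $0$, on which $\lambda=y/\sigma+O(y^2)$ and $f=1+O(y)$. The radius and all the bounds depend only on $\alpha$ and $s$.
\end{lem}

\begin{proof}
By \eqref{tree}, $\alpha\beta\lambda Yf^\beta=zYe^{T(zY)}=T(zY)$. This gives the first three identities. Differentiate the first one, multiply by $f$ and take expectations. Since $\ee f=1$, we obtain
$$
0=\alpha t\,d\lambda+\beta\lambda\,dt-d\log A,
$$
and the fourth identity follows from the second.

At $z=0$ the derivatives of $\lambda,t,y$ are $1,\sigma^2,\sigma$, each divided by $\alpha\beta$. So $y$ is a local coordinate and $I=y^2/2+O(y^3)$. Inversion of power series gives the continuity of $c_j$. The scaling property follows by rescaling $z$.

If $Y\le1$ and $\sigma\ge s$, then $s^2/\alpha^2\le h\le1$. All the functions above are then holomorphic and uniformly bounded on a fixed disc in $z$, and $y'(0)\ge s/(\alpha\beta)$. Hence the inverse $z(y)$ exists and is bounded on a fixed disc. Cauchy's estimates give the remaining assertions.
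\end{proof}

Regard $\Lambda=\lambda t-I$ as a function of $\lambda$ near $0$. By \eqref{id}, $\Lambda'=t$, so $\Lambda(\lambda)$ and $I(t)$ are local Legendre transforms of each other. In particular, the Taylor polynomial of $\Lambda$ of degree $N\ge2$ determines that of $J$. We write $[\lambda^j]$ for the coefficient of $\lambda^j$.

\begin{lem}\label{lem2}
For every $j\ge0$,
\begin{equation}\label{mom}
m_j=\frac{j!}{\alpha^j(1+j\beta)^j}\,[\lambda^j]\exp\big\{(1+j\beta)(\Lambda+\beta\lambda\Lambda')\big\}.
\end{equation}
The resulting map $(\Lambda'(0),\dots,\Lambda^{(N)}(0))\mapsto(m_1,\dots,m_N)$ is a polynomial bijection of $\rr^N$ with a polynomial inverse.
\end{lem}

\begin{proof}
Put $\Psi=\Lambda+\beta\lambda\Lambda'$. By \eqref{id}, $A=e^\Psi$, so $w:=z/(\alpha\beta)$ equals $\lambda e^{-\beta\Psi(\lambda)}$. For $j\ge1$, Lagrange's inversion formula gives
$$
[w^j]A=\frac1j[\lambda^{j-1}]\Psi'e^{(1+j\beta)\Psi}=\frac1{1+j\beta}[\lambda^j]e^{(1+j\beta)\Psi}.
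$$
By \eqref{tree}, the left side is $\alpha^j(1+j\beta)^{j-1}m_j/j!$. This proves \eqref{mom}. Its right side is $\alpha^{-j}(1+j\beta)^{2-j}\Lambda^{(j)}(0)$ plus a polynomial in the lower derivatives, which proves the last assertion.
\end{proof}

\begin{lem}\label{lem3}
Let $n\ge2$ observations be drawn from any distribution $\QQ=\{q_i\}$, and put
$$
R=n\sum_i d(\hat p_i,q_i),\qquad d(u,q)=u^\alpha-q^\alpha-\alpha q^\beta(u-q)\ge0 .
$$
Then $\ee e^{\eta R}\le e^{CD_n(\QQ)}$, where $\eta=1/(4\alpha\beta)$ and $C$ depends only on $\alpha$.
\end{lem}

\begin{proof}
Discard the letters with $q_i=0$. Let $U_i$ be independent Poisson variables with means $\mu_i=nq_i$, and put $R_i=nd(U_i/n,q_i)$. Given $\sum_iU_i=n$, an event of probability at least $1/(e\sqrt n)$, the $U_i$ have the law of the sample counts. Using $e^u\le1+ue^u$, we get
$$
\ee e^{\eta R}\le e\sqrt n\prod_i\ee[e^{\eta R_i};U_i\le n]
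\le e\sqrt n\exp\Big(\eta\sum_i\ee[R_ie^{\eta R_i};U_i\le n]\Big).
$$
It suffices to bound the $i$th expectation in the last sum by $Cq_i(q_i\vee n^{-1})^{\alpha-2}$. We drop the index $i$.

Suppose that $\mu\ge1$, and put $H=U\log(U/\mu)-U+\mu$. Chernoff's bound gives $\pp(H>u)\le2e^{-u}$. The second derivative of $u^\alpha$ is $\alpha\beta u^\beta$ times that of $u\log u$, so Taylor's formula gives
$$
nd(U/n,q)\le\alpha\beta q^\beta(1\vee U/\mu)^\beta H .
$$
On $\{U\le n\}$ this is at most $\alpha\beta H$. By the Cauchy--Schwarz inequality, the expectation is at most
$$
Cq^\beta\big(\ee(1\vee U/\mu)^{2\beta}\big)^{1/2}\big(\ee H^2e^{H/2}\big)^{1/2}\le Cq^\beta .
$$

Suppose that $\mu<1$. If $U=0$, then $nd(U/n,q)=\beta\mu q^\beta\le\beta\mu n^{-\beta}$. If $1\le U\le n$, then $nd(U/n,q)\le U^\alpha n^{-\beta}\le U$. Since $\ee U^\alpha e^{\eta U}\le C\mu$, the expectation is at most $C\mu n^{-\beta}=Cqn^{2-\alpha}$.
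\end{proof}

Put $M(u)=e^{u^2/2}(1-\Phi(u))$. The usual bounds for Mills' ratio give
\begin{equation}\label{mills}
M(u)\asymp\frac1{2+u},\qquad |(\log M)'(u)|\le\frac C{2+u},\qquad u\ge-1 .
\end{equation}

\begin{lem}\label{lem4}
Let $S$ be a sum of independent centered variables, each bounded in absolute value by $C_0$, and let $v^2=\operatorname{Var}S$. Let $R$ be any random variable. Suppose that $\ell\ge0$, $1\le r\le v$ and
\begin{equation}\label{small}
\ee\big[e^{\ell|R|};|R|>r\big]\le1/v .
\end{equation}
There are $\varepsilon_0,C>0$, depending only on $C_0$, such that $\ell+1/v\le\varepsilon_0$ implies
$$
\left|\log\frac{\ee[e^{-\ell S};S+R>0]}{M(\ell v)}\right|\le Cr\Big(\ell+\frac1v\Big).
$$
\end{lem}

\begin{proof}
Put $F(a)=\ee[e^{-\ell(S-a)};S>a]$. On $\{S+R>0\}$ we have $e^{-\ell S}\le e^{\ell|R|}$. Separating the event $\{|R|>r\}$ and using \eqref{small}, we get
$$
e^{-\ell r}\big(F(r)-1/v\big)\le\ee[e^{-\ell S};S+R>0]\le e^{\ell r}F(-r)+1/v .
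$$
The integrand defining $F$ has total variation at most $2$. Hence the Berry--Esseen theorem and \eqref{mills} give, for $a=\pm r$,
$$
F(a)=e^{-a^2/(2v^2)}M(\ell v+a/v)+O(1/v)=M(\ell v)e^{O(r/v)}+O(1/v).
$$
The lemma follows because $1/v\le C(\ell+1/v)M(\ell v)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm1}]
We use Cram\'er's change of measure, and linearize the index at the new distribution. Apply Lemma \ref{lem1} to the variable associated with $\PP$, and put $\psi(y)=J(y)-y^2/2$. Take $y=\pm x/\sqrt n$, and let $q_i$ be $p_i$ times the value of $f$ at $Y=p_i^\beta$. Then $\QQ=\{q_i\}$ is a distribution with $\sum_iq_i^\alpha=t$. Put
$$
S=n\sum_i\alpha q_i^\beta(\hat p_i-q_i),
$$
and let $R$ be as in Lemma \ref{lem3}. Then $n(\hat h_n-t)=S+R$. By \eqref{id}, the log-likelihood ratio of the sample under $\QQ$ against $\PP$ is $nJ(y)+\lambda S$. For small $\varepsilon$, $\lambda$ has the sign of $y$. As $\phi$ is increasing, we obtain, with $\ell=|\lambda|$,
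\begin{equation}\label{tilt}
\pp(\pm W_n>x)=e^{-nJ(y)}\,\ee_{\QQ}\big[e^{-\ell(\pm S)};\ \pm(S+R)>0\big].
\end{equation}

Under $\QQ$, $S$ is a sum of $n$ independent centered variables bounded by $\alpha$. Since $q_i=p_i(1+O(y))$ uniformly in $i$, its standard deviation $v$ satisfies
\begin{equation}\label{lv}
v=\sqrt n\,\sigma(1+O(y)),\qquad \ell v=x(1+O(y)).
\end{equation}
For the same reason $D_n(\QQ)\le CD_n(\PP)$. Choose $\varepsilon$ so small that $\ell\le\min(\eta,\varepsilon_0)/2$. For $r=C_1D_n(\PP)$ with $C_1$ large, Lemma \ref{lem3} gives
$$
\ee_{\QQ}[e^{\ell R};R>r]\le e^{-\eta r/2}\,\ee_{\QQ}e^{\eta R}\le1/n .
$$
Since $D_n=o(\sqrt n)$ uniformly in $\PP$, the conditions of Lemma \ref{lem4} hold for $n\ge n_0$. Therefore
$$
\log\pp(\pm W_n>x)=-nJ(y)+\log M(\ell v)+O\big((1+x)D_n/\sqrt n\big).
$$
By \eqref{mills} and \eqref{lv}, $\log M(\ell v)=\log M(x)+O(y)$. This proves \eqref{cramer}.
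\end{proof}

The next lemma is the main step of the lower bound. We allow the total mass to be less than one, so that compactness can be used afterwards.

\begin{lem}\label{lem5}
Let $p_i\ge0$ and $p_0=1-\sum_{i\ge1}p_i\ge0$. Let $Y$ equal $p_i^\beta$ with probability $p_i$ for $i\ge1$, and $0$ with probability $p_0$. If $Y$ is nonconstant, then $J(y)$ is not identically $y^2/2$ near $0$.
\end{lem}

\begin{proof}
Suppose that it is. Put $u=\phi(t/h)$, so that $t\,du/dt=1+\rho u$. By \eqref{id},
\begin{equation}\label{quad}
I=\frac{u^2}{2\tau^2},\qquad \lambda t=\frac{u(1+\rho u)}{\tau^2}
\end{equation}
near $z=0$. By analyticity these identities hold for all $z\le0$. We distinguish three cases.

{\bf Case 1: $p_0>0$.} As $z\to-\infty$, dominated convergence gives $A\to p_0$, $B\to0$ and $t\to0$. Hence $\lambda\to-\infty$ and $I\to-\log p_0$. If $\rho\le0$, then $|u|\to\infty$, contrary to the first identity in \eqref{quad}. If $\rho=1$, the second identity reads $\lambda=(t-h)/\sigma^2$, and its right side stays bounded. This is again a contradiction.

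{\bf Case 2: $p_0=0$ and the support is finite.} Here $I$ is a relative entropy with respect to $\PP$, so $0\le I\le\max_{p_i>0}\log(1/p_i)$. By \eqref{quad}, $u$ and $\lambda t$ are bounded. But $\alpha\beta\lambda t=B/A\le T(z\min Y)\to-\infty$ as $z\to-\infty$.

{\bf Case 3: $p_0=0$ and the support is infinite.} Let $y_1>y_2>\cdots$ be the values of $Y$, and put $z_j=1/(ey_j)$, so that $z_j\to\infty$. The formulas for $A$ and $B$ define holomorphic functions in the upper half-plane, continuous up to the real axis. In the closed half-plane $e^{\nu T}$ is bounded and tends to zero at infinity. Dominated convergence therefore gives
\begin{equation}\label{Azero}
A(z_j)\to0 .
\end{equation}
We shall show that the numbers $A(z_j)$ lie in a finite set that does not contain $0$.

Fix $j$ and write $z=z_j(1-\zeta^2)$. The contributions to $A$ and $B$ of the finitely many values $y_i>y_j$ continue holomorphically in $z$ across $z_j$. The total contribution of the values $y_i<y_j$ is holomorphic for $|z|<z_{j+1}$. All these contributions are even functions of $\zeta$. For the remaining value, $T(zy_j)=1-\sqrt2\,\zeta+O(\zeta^2)$. So $A$ and $B$ continue to holomorphic functions $\tilde A,\tilde B$ of $\zeta$ near $0$, and, since $(1+\nu)/\nu=\alpha$,
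\begin{equation}\label{branch}
\tilde A'(0)=-\sqrt2\,\nu e^\nu\,\pp(Y=y_j)\ne0,\qquad \tilde B'(0)=\alpha\tilde A'(0).
\end{equation}

Define the polynomials
$$
V(u)=\frac{\alpha\beta\,u(1+\rho u)}{\tau^2},\qquad L(u)=\nu V(u)-\frac{u^2}{2\tau^2}.
$$
By \eqref{id} and \eqref{quad}, near $z=0$ we have
\begin{equation}\label{VL}
B/A=V(u),\qquad \log A=L(u).
\end{equation}
Moreover, $u=\tau^2(\lambda t-2\rho I)$ is a linear combination of $B/A$ and $\log A$ with constant coefficients. Thus $u$ continues analytically along any path on which $A$ and $B$ do and $A\ne0$, and \eqref{VL} persists. The zeros of $A$ are isolated, so we can continue $u$ through the upper half-plane to a point near $z_j$, and then within a punctured disc about $\zeta=0$.

If $\tilde A(0)=0$, each turn around $\zeta=0$ adds $2\pi i$ to $\log A$ and leaves $B/A$ unchanged. By \eqref{VL}, this produces infinitely many values of $u$ with the same value of $V(u)$. That is impossible, because $V$ is a nonconstant polynomial. Hence $\tilde A(0)\ne0$, and $u$ is holomorphic at $\zeta=0$, with
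$$
\tilde A=e^{L(u)},\qquad \tilde B=V(u)e^{L(u)}.
$$
The first relation in \eqref{branch} shows that $du/d\zeta\ne0$ at $0$. The second then shows that the value $u_j$ of $u$ at $\zeta=0$ is a root of
$$
\Pi=V'+(V-\alpha)L'.
$$
This polynomial does not depend on $j$, and $\Pi(0)=(1-\alpha\nu)V'(0)\ne0$. So $A(z_j)=e^{L(u_j)}$ takes only finitely many values, none of them zero. This contradicts \eqref{Azero}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm2}]
Consider the nonincreasing nonnegative sequences $\{p_i\}$ with sum at most one. They form a compact set under coordinatewise convergence. Since $p_i\le1/i$, each $m_j$ with $j\ge1$ is continuous on this set. The subset where $\sigma\ge s$ is therefore compact, and each $c_j$ is continuous on it. By Lemma \ref{lem5}, it is covered by the open sets $\{c_j\ne0\}$. Hence there are $N$ and $\eta_0>0$ such that
\begin{equation}\label{comp}
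\max_{3\le j\le N}|c_j|\ge\eta_0\qquad\text{whenever }\sigma\ge s .
\end{equation}
In particular $k(\PP)\le N$.

Put $\delta=1/(4N)$, and let $\Gamma_n$ be the supremum in the theorem. For large $n$ and $0\le y\le n^{-\delta}$, Theorem \ref{thm1} gives
$$
\Delta_n(y\sqrt n)=-n\min\{\psi(y),\psi(-y)\}+O(\sqrt n).
$$
Thus for each $i=0,\dots,N$ there is a sign $e_i$ such that
$$
|\psi(e_i\,i\,n^{-\delta}/N)|\le\Gamma_n/n+Cn^{-1/2}.
$$
The $N+1$ points $e_ii/N$ lie in $[-1,1]$ and are at least $1/N$ apart. Apply Lagrange interpolation at these points to the polynomial $u\mapsto\sum_{j=3}^Nc_jn^{-j\delta}u^j$. With \eqref{comp} and the uniform bound on $J$ in Lemma \ref{lem1}, this yields
$$
\eta_0n^{-1/4}\le\max_{3\le j\le N}|c_j|n^{-j\delta}\le C\big(\Gamma_n/n+n^{-1/2}+n^{-1/4-\delta}\big).
$$
Hence $\Gamma_n\ge\eta_0n^{3/4}/(2C)\ge\sqrt n$ for $n\ge n_1$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor1}]
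Let $k=k(\PP)$, which is finite by Theorem \ref{thm2}. By Theorem \ref{thm1}, the limit in (1) equals $-r^2/2-\min\{\psi(r),\psi(-r)\}$. Both $\psi(r)$ and $\psi(-r)$ are nonzero for small $r>0$, which proves (1).

In (2) we have $D_n=O(\log n)$. Uniformly for bounded $u\ge0$, \eqref{cramer} gives
$$
\Delta_n(un^{1/2-1/k})\longrightarrow
\begin{cases}-c_ku^k,& k\text{ even},\\ \log\cosh(c_ku^k),& k\text{ odd}.\end{cases}
$$
The limit is continuous and vanishes only at $u=0$. This proves (2).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm3}]
We compute the moments that the prescribed coefficients demand, realize them by a positive measure, and convert this measure into a distribution on an alphabet.

{\bf Step 1: the required moments.} Put $J^*(y)=y^2/2+\sum_{j=3}^Nc_j^*y^j$, and treat $\tau>0$ as a small parameter. Let $\Lambda_\tau(\lambda)$ be the value of
$$
y\longmapsto\lambda\phi^{-1}(\tau y)-J^*(y)
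$$
at its critical point near $0$. Thus $\Lambda_\tau$ is the local Legendre transform of $t\mapsto J^*(\phi(t)/\tau)$, and $\Lambda_\tau'(0)=1$, $\Lambda_\tau''(0)=\tau^2$. By the implicit function theorem, the critical point is analytic in $(\lambda,\tau)$ near $(0,0)$ and equals $\lambda\tau+O(\tau^2)$. Hence, uniformly on a fixed complex disc in $\lambda$,
$$
\Lambda_\tau(\lambda)=\lambda+\frac{\tau^2\lambda^2}2+O(\tau^3).
$$
For $0\le j\le N$, let $m_j^*$ be the right side of \eqref{mom} with $\Lambda=\Lambda_\tau$. Then $m_0^*=m_1^*=1$. Since $\Lambda_\tau+\beta\lambda\Lambda_\tau'=\alpha\lambda+(1+2\beta)\tau^2\lambda^2/2+O(\tau^3)$, we get
\begin{equation}\label{mstar}
m_j^*=1+\frac{(1+2\beta)\tau^2}{2\alpha^2}\cdot\frac{j(j-1)}{1+j\beta}+O(\tau^3).
\end{equation}

{\bf Step 2: positivity.} The construction rests on the identity
$$
\frac{j(j-1)}{1+j\beta}=\nu^2(\nu+1)\left[\int_0^1u^j\,u^{\nu-1}\,du-\frac1\nu+\frac j{\nu(\nu+1)}\right].
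$$
The last two terms can be absorbed by changing the weight and the position of an atom at $1$. To do so, put
$$
a=\frac{\nu^2(\nu+1)(1+2\beta)\tau^2}{2\alpha^2},\qquad w_0=1-\frac a\nu,\qquad y_0=1+\frac a{\nu(\nu+1)} .
$$
Then \eqref{mstar} becomes
$$
m_j^*-w_0y_0^j=a\left(\int_0^1u^j\,u^{\nu-1}\,du+O(\tau)\right),\qquad0\le j\le N .
$$
Let $y_1,\dots,y_{N+1}\in(0,1)$ and $\bar w_1,\dots,\bar w_{N+1}>0$ be the nodes and weights of Gauss quadrature for $u^{\nu-1}du$ on $(0,1)$. This rule is exact up to degree $2N+1$. The Vandermonde system
\begin{equation}\label{vand}
\sum_{i=1}^{N+1}w_iy_i^j=m_j^*-w_0y_0^j,\qquad0\le j\le N,
\end{equation}
therefore has the solution $w_i=a(\bar w_i+O(\tau))$. From now on, fix $\tau$ so small that $w_0,\dots,w_{N+1}$ are all positive.

{\bf Step 3: whole numbers of letters.} For $0\le i\le N+1$ put $x_i^*=y_i^\nu$ and $r_i^*=w_i/x_i^*$. Define
$$
F_j(r,x)=\sum_{i=0}^{N+1}r_ix_i^{1+j\beta},\qquad0\le j\le N .
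$$
By \eqref{vand}, $F_j(r^*,x^*)=m_j^*$. At this point $\partial F_j/\partial x_i=(1+j\beta)r_i^*y_i^j$, and this matrix has rank $N+1$.

Let $\{\pi_l\}$ be the given summable sequence, or the zero sequence if finite support is wanted. For $\kappa>0$ put $n_i=\lfloor r_i^*/\kappa\rfloor$ and $r_i=\kappa n_i$, so that $r\to r^*$ as $\kappa\to0$. For small $\kappa$, the implicit function theorem gives a positive vector $x$ near $x^*$ such that
$$
F_j(r,x)+\kappa\sum_l\pi_l^{1+j\beta}=m_j^*,\qquad0\le j\le N .
$$
Let $\PP$ have $n_i$ letters of probability $\kappa x_i$ for each $i$, together with letters of probabilities $\kappa\pi_l$. The equation for $j=0$ says that $\PP$ is a probability distribution. If $Y$ is the associated variable, the other equations say that $\kappa^{-\beta}Y$ has the moments $m_1^*,\dots,m_N^*$. In particular its variance is $\tau^2/\alpha^2>0$. By Lemma \ref{lem2}, its function $\Lambda$ agrees with $\Lambda_\tau$ up to order $N$. Hence $J(y)=J^*(y)+O(y^{N+1})$. By the scaling property in Lemma \ref{lem1}, $Y$ has the same function $J$.
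\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm4}]
By Theorem \ref{thm3}, choose $\PP$ with finite support and $k=k(\PP)>1/\gamma$. Obtain $\PP_n$ by splitting each letter into $K=\lceil n^{\gamma/\beta}\rceil$ equally likely letters. This multiplies $Y$ by $K^{-\beta}$. So $\sigma_n=K^{-\beta}\sigma\asymp n^{-\gamma}$, while $J$ does not change.

Let $0\le x\le b_n=o(\sqrt n\sigma_n)$ and $y=\pm x/\sqrt n$. By the scaling property, \eqref{tilt} and \eqref{lv} hold for $\PP_n$, with $\sigma_n$ in place of $\sigma$ and constants independent of $n$. Uniformly in $x$, we have $v\to\infty$, $\ell\to0$ and $n\psi(y)=O(n^{1-k\gamma})\to0$. By Lemma \ref{lem4}, it remains to verify \eqref{small} with a constant $r$.

Since $\alpha\ge2$, we have $R\le\alpha\beta\,\Xi^2/(2n)$, where $\Xi=n\|\hat p-q\|_2$. We use Bousquet's inequality \cite{B}. It states that if $\Xi$ is the supremum of $\sum_{l\le n}\varphi(X_l)$ over a countable class of centered functions of i.i.d.\ observations, with $|\varphi|\le b$ and variances at most $w$, then
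$$
\pp(\Xi\ge\ee\Xi+u)\le\exp\Big(-\frac{u^2}{2nw+4b\,\ee\Xi+2bu/3}\Big).
$$
Write the norm as a supremum over a countable dense subset of the unit ball. Under $\QQ$ we may take $b=2$ and $w=\max_iq_i\le1/K$, and we have $\ee\Xi\le\sqrt n$. With $u=\sqrt n$ and $r=2\alpha\beta$, this gives
$$
\pp_{\QQ}(R>r)\le\exp\Big(-\frac1{2/K+10/\sqrt n}\Big),
$$
which decays faster than any power of $n$. By Lemma \ref{lem3}, $\ee_{\QQ}e^{2\ell R}\le n^C$ for large $n$. The Cauchy--Schwarz inequality now gives \eqref{small}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm5}]
Subtracting $a_0x$ from $g$ and dividing by $G(0)$ does not change $|\hat\theta_n-\theta|/\sigma_g$. So assume that $a_0=0$ and $G(0)=1$. Carry out Steps 1 and 2 above with $\rho=1$, $N=k$ and $J^*(y)=y^2/2+y^k$, and define $r^*,x^*,F_j$ as in Step 3. Put $g_\kappa(x)=x^\alpha G(\kappa x)$, and consider the equations
\begin{equation}\label{gen}
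\log(\xi_i/x_i)=\lambda g_\kappa'(\xi_i)-\mu\quad(0\le i\le N+1),\qquad\sum_ir_i\xi_i=1 .
\end{equation}
At $(\lambda,\kappa,r,x)=(0,0,r^*,x^*)$ they have the solution $(\xi,\mu)=(x^*,0)$, with invertible Jacobian in $(\xi,\mu)$. They therefore have a unique analytic solution nearby. Put $t(\lambda)=\sum_ir_ig_\kappa(\xi_i)$ and
$$
\tilde F(\kappa,r,x)=\Big(\sum_ir_ix_i,\ t(0),\ t'(0),\dots,t^{(N-1)}(0)\Big).
$$

Suppose that $\kappa=0$ and $\sum_ir_ix_i=1$. By \eqref{id} and uniqueness, $t=\Lambda'$ for the variable that equals $x_i^\beta$ with probability $r_ix_i$. On this hyperplane, Lemma \ref{lem2} shows that the last $N$ coordinates of $\tilde F$ are a diffeomorphic image of $(F_1,\dots,F_N)$. Hence $\partial\tilde F/\partial x$ has rank $N+1$ at $(0,r^*,x^*)$. Fix a small $\kappa>0$, and let $n_i=\lfloor r_i^*/\kappa\rfloor$ and $r_i=\kappa n_i$. By the implicit function theorem, we can choose $x$ so that
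\begin{equation}\label{jet}
\sum_ir_ix_i=1,\qquad t(\lambda)=\Lambda_\tau'(\lambda)+O(\lambda^k).
\end{equation}

Let $\PP$ and $\QQ$ have $n_i$ letters of probability $\kappa x_i$ and $\kappa\xi_i$, respectively. Then $\theta(\QQ)=\kappa^\beta t(\lambda)$, and \eqref{gen} reads $\log(q_l/p_l)=\kappa^{-\beta}\lambda g'(q_l)-\mu$ for each letter $l$. Differentiating at $\lambda=0$ gives $\sigma_g^2=\kappa^{2\beta}t'(0)=\kappa^{2\beta}\tau^2>0$. The relative entropy $I$ of $\QQ$ with respect to $\PP$ satisfies $dI=\lambda\,dt$. So, in terms of $y=(\theta(\QQ)-\theta(\PP))/\sigma_g$, \eqref{jet} gives
$$
I=J(y):=y^2/2+y^k+O(y^{k+1}).
$$

Put $S=n\sum_lg'(q_l)(\hat p_l-q_l)$ and $R=n(\hat\theta_n-\theta(\QQ))-S$. The log-likelihood ratio is $nJ(y)+\kappa^{-\beta}\lambda S$. Thus \eqref{tilt} and \eqref{lv} hold for $W_n=\sqrt n(\hat\theta_n-\theta)/\sigma_g$, with $\ell=\kappa^{-\beta}|\lambda|$ and with $\sigma_g$ in place of $\sigma$. Since $g$ is bounded, and smooth near the finitely many positive $p_l$, we have $|R|\le Cn\|\hat p-q\|_2^2$ for small $\lambda$. Lemma \ref{lem3} with exponent $2$ then gives \eqref{small} with $r=C_1\log n$. By Lemma \ref{lem4}, \eqref{cramer} holds with $D_n$ replaced by $\log n$ and with $\psi(y)=y^k+O(y^{k+1})$. The proof of Corollary \ref{cor1}(2) now gives the result.
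\end{proof}

\end{document}
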